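# An Exact Limit for Transfer Entropy in Deterministic Dynamical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer entropy is routinely applied to coupled chaotic systems, yet its value for such systems has been unclear: it has been argued both to diverge and to vanish as measurements become exact. We determine this limit. For every $C^2$ diffeomorphism with an ergodic SRB measure, and all $C^1$ sensors, transfer entropy converges as the observation noise tends to zero. The limit is the transfer entropy of a linear channel on the unstable bundle, and it has a closed form for Gaussian noise. Discretised observations also have such a limit under a non-resonance condition. It follows that the limiting transfer between two sensors is positive in one direction if and only if it is positive in the other. As one sensor becomes much sharper than the other, all the entropy they share is transferred from the sharper one, whichever subsystem is the driver.

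## 1 Introduction

*Transfer entropy* [1] measures how much the history of one process improves the prediction of another. It is a standard tool for studying directed interactions, and coupled chaotic maps are among its standard test cases [2, 3]. In this paper, we study what it measures when the dynamics are deterministic and the only uncertainty comes from the instruments.

Existing arguments point in different directions. Schreiber noted that transfer entropy diverges with increasing resolution when the coupling is deterministic [1]. Granger observed that a series which predicts itself exactly leaves nothing for another series to explain [4]. Sugihara et al. argued that, by Takens' theorem, this is the usual situation in nonlinear systems [5]. The first argument concerns short histories, and the second concerns exact data. The remaining case is a long history measured with small but positive error. To the best of our knowledge, neither the existence nor the value of the limit in this case has been established.

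Our starting point is an idea of Cliff, Prokopenko and Fitch [6]. They replace the hidden states of a network by delay vectors, so that the log-likelihood splits into one conditional entropy for each subsystem. Transfer entropies are differences of such terms. We use this decomposition to evaluate the terms themselves, by applying the delay map along unstable manifolds. Its derivative gives a lower bound on each term, and its level sets give an upper bound on their sum. The bounds match, so every term converges.

Our main result (Theorem 1) is a formula for the limit of pairwise, collective and conditional transfer entropy. For additive noise it requires no hyperbolicity, mixing or genericity assumption. When delay embeddings exist, the same limit is reached with finite histories (Theorem 2). Finally, we show that the limit is never positive in just one direction, and that the relative precision of the sensors can make either direction dominate (Theorem 3). The formula also explains why the measure finds the correct direction under weak coupling.

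## 2 Related Work

Exact results on transfer entropy mostly concern stochastic models. For Gaussian processes it is equivalent to Granger causality [7], and for a broad class of parametric models it is the limit of a log-likelihood ratio [8]. Its behaviour under refinement of partitions was examined in [9]. For chaotic maps it has been computed numerically, from time series [2] or from an approximate transfer operator [3].

Measurement error is known to create spurious causality in linear models [10], where the effect is small when the error is small [11]. The closest work to ours is that of Smirnov [12], who showed through examples that imperfect observation produces transfer entropy against the direction of coupling. We prove that, in deterministic chaos, reverse transfer accompanies every positive limiting forward transfer and persists as the error vanishes.

Our linear channel has precedents in control and data assimilation. The link between information rates and unstable eigenvalues is classical for linear systems [13]. Kalman filters for deterministic linear dynamics concentrate on the unstable and neutral directions [14]. Gaussian approximations of nonlinear filters have been proved for finite observation windows and priors with a density [15]. Here the window is infinite, the prior is usually singular, and the state need not be observable. We handle this with the entropy computation of Ledrappier and Strelcyn [16], applied to the fibres of the delay map.

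## 3 Background

This section collects the results we use. Logarithms are natural, and $C$ denotes a constant that may change between occurrences.

### 3.1 SRB measures

Let $f$ be a $C^2$ diffeomorphism of a compact Riemannian manifold $\mathcal M$, and let $\mu$ be an ergodic invariant probability measure. Write $E^u$ for the sum of the Oseledets spaces with positive Lyapunov exponent. For a measurable invariant subbundle or quotient bundle $U$, let
$$\Lambda(U)=\int\log\bigl|\det Df|_U\bigr|\,d\mu ,$$
which is the sum of the exponents on $U$.

**(S1)** Every measurable invariant subbundle is the direct sum of its intersections with the Oseledets spaces. For almost every $x$, the unstable manifold $W^u(x)$ is an injectively immersed Euclidean space tangent to $E^u$. On each of its compact subsets, the derivative of $f^{-p}$ along it decays exponentially in $p$ [17].

**(S2)** Ruelle's inequality states that $h_\mu(f)\le\Lambda(E^u)$ [18]. Its proof gives the following count. Let $\mathcal P$ be the Voronoi partition of a maximal $r$-separated set. Given $\varepsilon>0$, for all large $t$ and all $r$ small enough in terms of $t$,
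$$H(f^{-t}\mathcal P\mid\mathcal P)\le t(\Lambda(E^u)+\varepsilon).$$

**(S3)** There is a measurable partition $\eta$ such that $f^{-1}\eta$ refines $\eta$ and, almost everywhere, $\eta(x)$ is a neighbourhood of $x$ in $W^u(x)$ [16]. The measure $\mu$ is *SRB* if its conditional measures on $\eta$ are absolutely continuous with respect to leaf volume. This is equivalent to equality in Ruelle's inequality, and the conditional densities are then strictly positive [19].

**(S4)** If $g$ is finite and measurable, and $g\circ f-g$ is bounded below, then $\int(g\circ f-g)\,d\mu=0$ [16].

### 3.2 Embedding theory

The *delay map* of a function $\psi$ is $(\psi,\psi\circ f,\dots,\psi\circ f^{\kappa-1})$. It is an embedding for generic $(f,\psi)$ when $\kappa>2\dim\mathcal M$ [20].

Stark [21] proved a version for a driver on $\mathcal M^1$ and a response on $\mathcal M^2$. Let $\kappa>2\dim(\mathcal M^1\times\mathcal M^2)$, and suppose the driver's orbits of period less than $2\kappa$ are isolated and have distinct eigenvalues. Then the delay map embeds $\mathcal M^1\times\mathcal M^2$ for an open dense set of response maps and functions $\psi$ on $\mathcal M^2$.

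### 3.3 Information theoretic measures

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. Two standard continuity properties are needed.

**(I1)** Mutual information is lower semicontinuous under weak convergence. Conditional mutual information is therefore lower semicontinuous under convergence of the joint law in total variation: the conditional laws then converge in probability, and Fatou's lemma applies.

**(I2)** If $A$ has a fixed finite range, $H(A\mid B)$ is uniformly continuous in the joint law for total variation.

Throughout, the noise $\xi$ has finite variance and a density $\varphi$ of bounded variation. Gaussian, Laplace and uniform noise are examples. Such a density is bounded, and translating it by $a$ moves it by at most $C|a|$ in total variation.

**Lemma 1.** *If $A$ is independent of $\xi$ and $\mathbb EA^2\le\delta^2\le1$, then $I(A;A+\xi)\le C\sqrt\delta$.*

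*Proof.* Let $g$ be the density of $A+\xi$, and let $t\le C\delta$ be its total variation distance from $\varphi$. Write $g=(1-t)m+tg_1$ and $\varphi=(1-t)m+t\varphi_1$ with probability densities $m,g_1,\varphi_1$. The entropy bounds for mixtures give
$$h(g)-h(\varphi)\le H(t,1-t)+t\,h(g_1)-t\,h(\varphi_1).$$
The second moment of $g_1$ and the supremum of $\varphi_1$ are at most $C/t$. The right side is therefore $O(t\log(2/t))=O(\sqrt t)$. ∎

## 4 Representing observed networks as linear channels

We first specify the system and the instruments.

**Definition 1 (Observed network).** An observed network consists of:

- a finite directed graph with vertex set $V$, and a compact connected manifold $\mathcal M^i$ for each vertex;
- a $C^2$ diffeomorphism $f$ of $\mathcal M=\prod_i\mathcal M^i$ whose $i$th component depends only on the states of $i$ and its parents;
- an ergodic SRB measure $\mu$, with $X\sim\mu$ and $X_n=f^nX$; and
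- $C^1$ sensors $\psi^i:\mathcal M^i\to\mathbb R$, regarded as functions on $\mathcal M$, with relative error levels $c_i>0$.

Theorems 1 and 3 do not use the graph, and hold for any finite family of sensors on a compact manifold. For $n\in\mathbb Z$, define the linear form
$$\ell^i_n(x)=d(\psi^i\circ f^n)\big|_{E^u(x)}.$$

We consider two instruments at resolution $\sigma>0$:
$$\text{(N)}\quad Y^i_n=\psi^i(X_n)+\sigma c_i\xi^i_n,\qquad\qquad\text{(Q)}\quad Y^i_n=\Bigl\lfloor\frac{\psi^i(X_n)}{\sigma c_i}+\alpha^i\Bigr\rfloor .$$
In (N), the $\xi^i_n$ are independent copies of $\xi$. In (Q), the grid offsets $\alpha^i$ are independent, uniform on $[0,1)$ and fixed in time, and all information quantities are conditioned on them. Both are independent of $X$.

For (Q) only, we assume *non-resonance*: for every nonzero, finitely supported integer array $(q^i_n)$,
$$\sum_{i,n}q^i_n\,c_i^{-1}\ell^i_n(x)\ne0\quad\text{for almost every }x.\tag{1}$$

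For $S\subset V$, write $S_{[a,b)}=S\times\{a,\dots,b-1\}$, $S_0=S\times\{0\}$ and $S_-=S\times\{n<0\}$. Let $J,P\subset V\times\mathbb Z$ be disjoint, with $J$ finite and the times in $P$ bounded above. The *innovation* of the readings $J$ given the readings $P$ is
$$I_\sigma(J\mid P)=I(X;Y_J\mid Y_P).$$
For (Q) this is a conditional entropy, as in [6]. For (N) it is a conditional differential entropy less that of the noise.

The readings are conditionally independent given $X$. Hence an innovation cannot increase if we also reveal other readings, or a function of $X$ and independent randomness. Innovations obey the chain rule
$$I_\sigma(J\cup J'\mid P)=I_\sigma(J\mid P)+I_\sigma(J'\mid P\cup J).\tag{2}$$

If a partition $\mathcal P$ fixes $\psi^i(X)$ to within $\delta\sigma c_i$, where $\delta<1$, then
$$I(X;Y^i_0\mid\mathcal P)\le C\sqrt\delta.\tag{3}$$
For (N) this is Lemma 1. For (Q), the reading is determined by the cell unless a grid point falls in the cell's range of values. That has probability at most $\delta$ and leaves two possibilities.

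For $j\in S$ and $R$ disjoint from $S$, the transfer entropy from $R$ to $j$ given $S$ is
$$T^\sigma_{R\to j|S}=I(Y^j_0;Y_{R_-}\mid Y_{S_-})=I_\sigma(j_0\mid S_-)-I_\sigma\bigl(j_0\mid(S\cup R)_-\bigr).\tag{4}$$
We omit $S$ when $S=\{j\}$.

**Definition 2 (Tangent channel).** At $x$, let $u$ be a centred Gaussian vector in $E^u(x)$ with covariance $s^2\mathrm{Id}$, and let
$$Z^i_n=\ell^i_n(x)u+c_i\xi^i_n.$$
For (Q), take $\xi$ uniform on an interval of length one. Set
$$K_x(J\mid P)=\lim_{s\to\infty}I(u;Z_J\mid Z_P),\qquad K(J\mid P)=\int K_x(J\mid P)\,d\mu(x).$$

Adding an independent Gaussian vector to $u$ and then revealing it returns the original channel. The information is therefore monotone in the covariance of $u$. So the limit exists in $[0,\infty]$ and does not depend on the inner product. It follows that $K$ obeys (2) and is invariant under time shifts.

Next we identify the directions that a set of sensors cannot see. Put
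$$N_S(x)=\bigcap_{i\in S,\;n<0}\ker\ell^i_n(x),\qquad\Lambda_S=\Lambda(E^u/N_S).$$
The following lemma shows that $\Lambda_S$ is well defined.

**Lemma 2.** *The bundle $N_S$ is invariant. Almost everywhere, $\ell^i_n$ vanishes on it for all $i\in S$ and $n\in\mathbb Z$.*

*Proof.* The space $Df^{-1}N_S(fx)$ is the common kernel of the $\ell^i_n(x)$ with $i\in S$ and $n\le0$, so it lies in $N_S(x)$. The two dimensions have the same integral, and hence the spaces agree almost everywhere. Iterating proves the second claim. ∎

We now replace the hidden vector $u$ by an estimate formed from a delay vector. Fix $S$. Select finitely many indices in $S_-$ whose forms are a basis of the dual of $E^u/N_S$, taking the first such choice in a fixed enumeration. Let $\hat u\in E^u/N_S$ fit the selected readings exactly, and let $e=[u]-\hat u$ be its error. Then $e$ is an invertible linear function of the selected noises.

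The residuals are
$$Z^i_n-\ell^i_n\hat u=\ell^i_ne+c_i\xi^i_n\qquad(i\in S).$$
Let $D$ collect them over $S_-$, and let $F_n$ collect them over $S_{[0,n)}$. The variables $e,D,F_n$ depend only on the noise, and $Z_{S_-}$ carries the same information as $(D,\hat u)$.

As $s\to\infty$, translation by $e$ has a vanishing effect on the law of $[u]$. Thus $\hat u$ becomes independent of the noise, in total variation. By (I1), for any functions $A,B$ of the noise,
$$\liminf_{s\to\infty}I(A;B\mid D,\hat u)\ge I(A;B\mid D).\tag{5}$$

**Lemma 3.** *Let $U$ be an invariant bundle with $N_S\subset U\subset E^u$, and let $\pi$ be the projection to $E^u/U$. For almost every $x$:*

1. *$I(e;D)<\infty$;*
2. *$e$ is a function of $(F_n)_{n\ge1}$;*
3. *$\liminf_n\frac1nI(F_n;\pi e\mid D)\ge\Lambda(E^u/U)$.*

*Moreover, $K(S_0\mid S_-)\ge\Lambda_S$.*

*Proof.* The selected residuals are zero, and the others are conditionally independent given $e$. So $I(e;D)$ is at most the sum of the informations in the individual residuals. Each is finite, and the sum converges by Lemma 1 and (S1).

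Choose $m$ and $C$ such that
$$|v|^2\le C\sum_{(i,t)\in S_{[-m,0)}}|\ell^i_tv|^2\qquad\text{for all }v\in E^u/N_S$$
holds on a set $\Gamma$ of positive measure. Suppose $n\ge m$ and $f^nx\in\Gamma$. Least squares on the last $m$ times of $F_n$ then estimates $Df^ne$ with mean square error bounded independently of $n$. The norm of $Df^{-n}$ on $E^u(f^nx)$ tends to zero, so pulling these estimates back proves part 2.

For part 3 we may assume $U\ne E^u$. At the same times $n$, the bound on the error gives
$$h(\pi e\mid F_n)\le C-\log\bigl|\det Df^n|_{E^u/U}\bigr|.$$
The entropy $h(\pi e)$ is finite, since $\pi e$ is a surjective linear image of independent noises. Also
$$I(F_n;\pi e\mid D)\ge I(F_n;\pi e)-I(e;D).$$
The ergodic theorem now gives part 3 along the return times to $\Gamma$. It extends to all $n$ because the information increases with $n$ and the ratio of consecutive return times tends to one.

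Finally, (5) gives
$$K_x(S_{[0,n)}\mid S_-)=\lim_{s\to\infty} I(e;F_n\mid D,\hat u)\ge I(e;F_n\mid D).$$
The left side integrates to $nK(S_0\mid S_-)$. Divide by $n$, and apply Fatou's lemma and part 3 with $U=N_S$. ∎

## 5 Computing transfer entropy from the dynamics

In this section we compare the instruments with the tangent channel. We first bound the innovations from both sides (Sec. 5.1), and then obtain the limit (Sec. 5.2). We end by examining what the limit says about the direction of coupling (Sec. 5.3).

### 5.1 Bounding the innovations

Lemma 4 bounds each innovation from below. Lemma 5 bounds the total from above, at every resolution.

**Lemma 4.** *For either instrument, $\liminf_{\sigma\to0}I_\sigma(J\mid P)\ge K(J\mid P)$.*

*Proof.* Rescale the sensors so that $c_i=1$, and assume $E^u\ne0$, since otherwise $K=0$. Reveal the element of $\eta$ containing $X$. By Fatou's lemma, it suffices to prove the inequality with $\mu$ replaced by its conditional measure on a typical element.

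Parametrise the unstable manifold of that element by Euclidean space. The coordinate $\theta$ of $X$ has a density $p$. Let $\Psi^i_n$ denote $\psi^i\circ f^n$ in this coordinate, with differential $\ell^i_n$.

Take an independent Gaussian $u$ with covariance $s^2\mathrm{Id}$ and density $\gamma$, and also reveal $w=\theta-\sigma u$. Given $w$, knowing $X$ is the same as knowing $u$. The joint density of $(w,u)$ is $p(w+\sigma u)\gamma(u)$, which tends to $p(w)\gamma(u)$ in $L^1$. Put
$$\Delta^i_n=\frac{\Psi^i_n(w+\sigma u)-\Psi^i_n(w)}\sigma .$$
For fixed $(w,u)$, (S1) shows that $\Delta^i_n$ decays exponentially as $n\to-\infty$, uniformly in $\sigma\le1$. Dominated convergence gives
$$\sum_{(i,n)\in J\cup P}\bigl|\Delta^i_n-\ell^i_n(w)u\bigr|\longrightarrow0.\tag{6}$$

*Instrument (N).* Given $w$, the readings are equivalent to $\Delta^i_n+\xi^i_n$. By (6) and bounded variation, their joint law with $(w,u)$ converges in total variation. In the limit, $w$ has density $p$ and the other variables follow the tangent channel at $w$. By (I1),
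$$\liminf_{\sigma\to0}I_\sigma(J\mid P)\ge\int I(u;Z_J\mid Z_P)\,p(w)\,dw.\tag{7}$$
Letting $s\to\infty$ and using monotone convergence proves the claim.

*Instrument (Q).* We prove (7) again. Let $\beta^i_n$ be the fractional part of $\Psi^i_n(w)/\sigma+\alpha^i$. Given $w$ and the offsets, the readings are equivalent to $\lfloor\beta^i_n+\Delta^i_n\rfloor$. Clip those in $J$ to $[-b,b]$, which can only lower their conditional entropy.

Take $m$ large. Replace the readings by $\lfloor\beta^i_n+\ell^i_n(w)u\rfloor$ for $n\ge-m$, and by zero for $n<-m$. Each $\beta^i_n$ separately is uniform and independent of $(w,u)$. Given $(w,u)$, the probability that any reading changes is thus at most
$$\sum_{n\ge-m}|\Delta^i_n-\ell^i_nu|+\sum_{n<-m}|\Delta^i_n|,$$
with sums over $J\cup P$. Also replace the law of $(w,u)$ by $p\otimes\gamma$. By (I2), the resulting error in the conditional entropy vanishes as $\sigma\to0$ and then $m\to\infty$.

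The new conditional entropy is the expectation of a bounded function of $w$ and finitely many phases $\beta^i_n$. This function is continuous almost everywhere, since $u$ has a density and the $\ell^i_n(w)$ are almost everywhere nonzero.

By (1), each nontrivial integer combination of the $\Psi^i_n$ has nonzero differential almost everywhere. It therefore sends every measure absolutely continuous with respect to $p$ to an absolutely continuous measure on $\mathbb R$. The Riemann–Lebesgue lemma now shows that $w$ and the phases converge jointly in law, with limiting phases that are uniform and independent of each other and of $w$.

In this limit, restoring the readings before time $-m$, with independent uniform phases, can only lower the conditional entropy. Let $m\to\infty$ and then $b\to\infty$. We obtain the lower bound
$$H\bigl(\lfloor\beta+\ell u\rfloor_J\bigm|\lfloor\beta+\ell u\rfloor_P,\ \beta,\ w\bigr).$$
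The pair $(\beta,\lfloor\beta+a\rfloor)$ is equivalent to the number $\lfloor\beta+a\rfloor-\beta$, which is $a$ plus independent uniform noise. This is the dithering identity [22]. The bound thus equals the right side of (7). ∎

**Lemma 5.** *For either instrument and every $\sigma>0$, $I_\sigma(S_0\mid S_-)\le\Lambda_S$.*

*Proof.* Let $\mathcal F$ be the partition into level sets of the infinite delay map $(\psi^i\circ f^n)_{i\in S,\,n\in\mathbb Z}$. It is invariant, so $\eta'=\eta\vee\mathcal F$ is refined by $f^{-1}\eta'$. We first show that
$$H(f^{-1}\eta'\mid\eta')=\Lambda(N_S).\tag{8}$$

Let $k=\dim N_S$ and $r=\dim E^u-k$. By Lemma 2, the delay map has rank $r$ along $W^u$ at almost every point. By the positivity in (S3), for almost every $x$ this holds on a dense subset of a leaf neighbourhood of $x$. By continuity, the rank is at most $r$ throughout that neighbourhood.

Choose $r$ components of the delay map with independent differentials at $x$. Call them $a$, and complete them to leaf coordinates $(a,b)$ on a small box. Every component of the delay map is then independent of $b$. Hence $\mathcal F$ cuts the box into the slices $a=\text{const}$. Countably many such boxes cover almost all of $\eta(x)$.

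By Fubini's theorem, the conditional measure $\mu'_x$ on $\eta'(x)$ is carried by countably many $k$-dimensional submanifolds tangent to $N_S$. It is absolutely continuous with respect to $k$-dimensional volume. Let $\rho(x)\in(0,\infty)$ be its density at $x$.

Up to null sets, $f^{-1}\eta'$ cuts $\eta'(x)$ into countably many pieces. The map $f$ sends the normalised restriction of $\mu'_x$ to the piece containing $x$ onto $\mu'_{fx}$. Changing variables gives
$$-\log\mu'_x\bigl((f^{-1}\eta')(x)\bigr)=\log\bigl|\det Df|_{N_S(x)}\bigr|+\log\rho(fx)-\log\rho(x).$$
The left side is nonnegative and the logarithm of the determinant is bounded. Integrating with (S4) proves (8).

Now fix $\varepsilon>0$. Choose a finite partition $\mathcal A$ coarser than $f^{-1}\eta'$ with $H(\mathcal A\mid\eta')\ge\Lambda(N_S)-\varepsilon$. Using (3), refine it to a finite partition $\mathcal P$ with $\sum_{i\in S}I(X;Y^i_0\mid\mathcal P)\le\varepsilon$. Write $\mathcal P^n=\bigvee_{0\le t<n}f^{-t}\mathcal P$.

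The partition $f^{-t}\eta'$ refines $\mathcal F$ and every $f^{-t'}\mathcal A$ with $t'<t$. The chain rule therefore gives
$$H(\mathcal P^n\mid\mathcal F)\ge nH(\mathcal A\mid\eta').$$
The readings of $S$ depend on $X$ only through $\mathcal F$. By data processing,
$$
\begin{aligned}
nI_\sigma(S_0\mid S_-)&\le I(X;Y_{S_{[0,n)}})\\
&\le I(\mathcal P^n;Y_{S_{[0,n)}})+n\varepsilon\\
&\le H(\mathcal P^n)-H(\mathcal P^n\mid\mathcal F)+n\varepsilon .
\end{aligned}
$$
Divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$. This gives $I_\sigma(S_0\mid S_-)\le h_\mu(f)-\Lambda(N_S)$, which is at most $\Lambda_S$ by (S2). ∎

### 5.2 Deriving the limit

For the Gaussian case and $j\in S$, define
$$Q_S(v)=\sum_{i\in S}\sum_{n<0}c_i^{-2}(\ell^i_nv)^2,\qquad a_{j|S}(x)=\sup_{v\in E^u(x)\setminus N_S(x)}\frac{c_j^{-2}(\ell^j_0v)^2}{Q_S(v)},$$
with $a_{j|S}=0$ if $N_S=E^u$. The preceding lemmas combine to give our main result.

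**Theorem 1.** *Consider an observed network with either instrument. For every $S\subset V$ and every finite $J\subset S\times\{n\ge0\}$,*
$$\lim_{\sigma\to0}I_\sigma(J\mid S_-)=K(J\mid S_-)<\infty,\qquad K(S_0\mid S_-)=\Lambda_S.$$
*Hence the transfer entropy (4) converges to*
$$T_{R\to j|S}=K(j_0\mid S_-)-K\bigl(j_0\mid(S\cup R)_-\bigr).$$
*For standard Gaussian noise,*
$$T_{R\to j|S}=\frac12\int\log\frac{1+a_{j|S}(x)}{1+a_{j|S\cup R}(x)}\,d\mu(x).\tag{9}$$

*Proof.* Choose $n$ with $J\subset S_{[0,n)}$, and let $J'=S_{[0,n)}\setminus J$. By (2), Lemma 5 and Lemma 3,
$$I_\sigma(J\mid S_-)+I_\sigma(J'\mid S_-\cup J)\le n\Lambda_S\le K(J\mid S_-)+K(J'\mid S_-\cup J).$$
By Lemma 4, each term on the left has lower limit at least the corresponding term on the right. So both terms converge to those values, and the second inequality is an equality.

For Gaussian noise, the conditional law of $u$ given $Z_{S_-}$ is Gaussian with precision $Q_S+s^{-2}\mathrm{Id}$. The conditional variance of $c_j^{-1}\ell^j_0u$ is
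$$\sup_{v\ne0}\frac{c_j^{-2}(\ell^j_0v)^2}{Q_S(v)+s^{-2}|v|^2}.$$
This increases to $a_{j|S}$, because $\ell^j_0$ vanishes on $N_S$. Hence $K_x(j_0\mid S_-)=\frac12\log(1+a_{j|S})$, which gives (9). ∎

Formula (9) is an ergodic average of a function of the tangent dynamics, so it can be evaluated along one orbit without estimating a density.

The SRB assumption cannot be dropped. Lemma 3 holds for every ergodic measure, and so does the bound $I_\sigma(S_0\mid S_-)\le h_\mu(f)$ from the end of the proof of Lemma 5. If $N_S=0$, convergence to $K(S_0\mid S_-)$ therefore forces equality in Ruelle's inequality.

In practice, histories are finite. Let $A(S)$ consist of $S$ and all its ancestors. These vertices form an autonomous subsystem on $\mathcal M^{A(S)}=\prod_{i\in A(S)}\mathcal M^i$. Call the network *reconstructible* if, for each $i$, some delay map of $\psi^i$ embeds $\mathcal M^{A(i)}$. This is generic for drive–response pairs (Sec. 3.2).

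For a set $A$ containing all its ancestors, let $B_A$ be the invariant bundle of tangent vectors whose $A$-components vanish. In a reconstructible network, Lemma 2 gives
$$N_S=E^u\cap B_{A(S)}.\tag{10}$$
Thus $\Lambda_S$ is the sum of the positive exponents of the subsystem $A(S)$.

Let $T^{\sigma,\kappa}_{R\to j|S}$ denote (4) with each history cut to its last $\kappa$ readings.

**Theorem 2.** *In a reconstructible network, $T^{\sigma,\kappa}_{R\to j|S}\to T_{R\to j|S}$ as $\sigma\to0$ and $\kappa\to\infty$, at any relative speed.*

*Proof.* Work in the subsystem $A(S)$, and fix $\varepsilon>0$. Choose $t$ as in (S2). Let $\mathcal P$ be the Voronoi partition of a maximal $\delta\sigma$-separated set. By (3), we can fix $\delta$, independently of $\sigma$, so that
$$I(X;Y_{S_{[0,t)}}\mid\mathcal P)\le t\varepsilon.$$

For some $m$, the joint delay map of length $m$ of the sensors in $S$ is an embedding, and so has a Lipschitz inverse. A nearest-point fit to $Y_{S_{[-m,0)}}$ then estimates the present state with mean square error at most $C\sigma^2$.

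Rank the cells of $\mathcal P$ by distance from this estimate. At most $C(1+z/\delta)^{\dim\mathcal M}$ cells lie within distance $z\sigma$ of it. The rank of the true cell thus has bounded expected logarithm, and hence bounded entropy. So $H(\mathcal P\mid Y_{S_{[-m,0)}})\le C_\delta$, uniformly in small $\sigma$.

Revealing the cells at times $0,t,\dots,(n-1)t$ and using (S2), we obtain, for small $\sigma$,
$$I_\sigma(S_{[0,nt)}\mid S_{[-m,0)})\le C_\delta+nt(\Lambda_S+2\varepsilon).$$
By (2), the left side is at least $nt\,I_\sigma(S_0\mid S_{[-\kappa,0)})$ whenever $\kappa\ge m+nt$. Take $n$ large and use Theorem 1. For all large $\kappa$ and small $\sigma$,
$$0\le I_\sigma(S_0\mid S_{[-\kappa,0)})-I_\sigma(S_0\mid S_-)\le4\varepsilon.$$
Splitting off $j_0$ by (2) writes this difference as a sum of two nonnegative differences. So the same bound holds with $j_0$ in place of $S_0$. Apply this to $S$ and to $S\cup R$. ∎

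### 5.3 Transfer entropy and the direction of coupling

We now interpret the limit for two distinct sensors. Define their *shared entropy* by
$$\Sigma_{ij}=\Lambda\bigl(E^u/(N_i+N_j)\bigr)=\Lambda_i+\Lambda_j-\Lambda_{\{i,j\}}.$$
The second equality follows from (S1) and $N_{\{i,j\}}=N_i\cap N_j$. By Theorem 1, $\Sigma_{ij}$ is the limit of the mutual information rate between the two series. It does not depend on the error levels.

**Theorem 3.** *For either instrument:*

1. *$T_{i\to j}+T_{j\to i}\le\Sigma_{ij}$;*
2. *$T_{i\to j}>0$ if and only if $\Sigma_{ij}>0$, and hence if and only if $T_{j\to i}>0$;*
3. *as $c_i/c_j\to0$, we have $T_{i\to j}\to\Sigma_{ij}$ and $T_{j\to i}\to0$.*

*Proof.* The limits for (Q) equal those for (N) with uniform noise, so consider (N). Put $P=\{i,j\}_-$. Then $T_{i\to j}=\Lambda_j-K(j_0\mid P)$. The chain rule gives $K(i_0\mid P)+K(j_0\mid P)\ge\Lambda_{\{i,j\}}$, which proves part 1.

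Let $J=j_{[0,n)}$. By stationarity and the chain rule,
$$nT^\sigma_{i\to j}=\sum_{t=0}^{n-1}I(Y^j_t;Y^i_{<t}\mid Y^j_{<t})\ge I(Y_J;Y_{i_-}\mid Y_{j_-})=I_\sigma(J\mid j_-)-I_\sigma(J\mid P).$$
Theorem 1 turns this into
$$nT_{i\to j}\ge\int\lim_{s\to\infty}I(Z_J;Z_{i_-}\mid Z_{j_-})\,d\mu .$$

Take $e,D,F_n$ for $S=\{j\}$, and take $\pi$ for $U=N_i+N_j$. The coordinates of $\pi$ vanish on $N_i$, so they are finite combinations of the past forms of sensor $i$. Hence $Z_{i_-}$ determines $\pi u+c_i\zeta$, where $\zeta$ is a linear function of finitely many noises of sensor $i$. It is independent of $(e,D,F_n)$ and does not depend on $c_i$. By data processing and (5),
$$nT_{i\to j}\ge\int I(F_n;\pi e+c_i\zeta\mid D)\,d\mu.\tag{11}$$

Suppose $T_{i\to j}=0$. By (11) and part 2 of Lemma 3, $\pi e$ and $\pi e+c_i\zeta$ are conditionally independent given $D$, for almost every $x$. Their conditional cross-covariance is the conditional covariance of $\pi e$, which must therefore vanish. So $\pi e$ is a function of $D$. If $\Sigma_{ij}>0$, then $\pi e$ has a density on a space of positive dimension, and this contradicts $I(e;D)<\infty$. Together with part 1, this proves part 2.

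For part 3, note that the limits depend only on $c_i/c_j$, since a common factor can be absorbed in $\sigma$. Fix $c_j$ and let $c_i\to0$ in (11). Applying (I1) conditionally on $D$, and then Fatou's lemma, gives
$$\liminf_{c_i\to0}T_{i\to j}\ge\frac1n\int I(F_n;\pi e\mid D)\,d\mu .$$
By Lemma 3 and Fatou's lemma, the right side has lower limit at least $\Sigma_{ij}$ as $n\to\infty$. Part 1 completes the proof. ∎

In a reconstructible network, the shared entropy can be read from the graph.

**Proposition 1.** *In a reconstructible network, $\Sigma_{ij}$ is the sum of the positive Lyapunov exponents of the subsystem $A(i)\cap A(j)$. Thus $T_{i\to j}>0$ exactly when that subsystem has a positive exponent.*

*Proof.* By (10) and (S1),
$$N_i+N_j=E^u\cap(B_{A(i)}+B_{A(j)})=E^u\cap B_{A(i)\cap A(j)}.$$
The quotient of $E^u$ by this bundle is the unstable bundle of the subsystem $A(i)\cap A(j)$. ∎

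For example, let a chaotic vertex 1 drive vertex 2 in a reconstructible pair. If the response is measured much more precisely than the driver, the transfer from 2 to 1 approaches the sum of the driver's positive exponents. The transfer from 1 to 2 approaches zero. Weak coupling has the opposite effect.

**Proposition 2.** *Let $f_0=f^1\times f^2$ be a product of mixing $C^2$ Anosov diffeomorphisms with SRB entropies $h_1,h_2$. Suppose a delay map of $\psi^i$ for $f^i$ embeds $\mathcal M^i$, for $i=1,2$. Let $f_k\to f_0$ in $C^2$, where each $f_k$ is a reconstructible network with the single edge $1\to2$. For Gaussian noise and fixed $c_1,c_2$,*
$$T_{1\to2}(f_k)\to h_1,\qquad T_{2\to1}(f_k)\to0,$$
*although both quantities vanish for $f_0$.*

*Proof.* For $f_0$ we have $\Sigma_{12}=0$. So both transfers vanish, and $K(j_0\mid V_-)=h_j$ for $j=1,2$.

Near $f_0$, the unstable bundle and the SRB measure depend continuously on the map, and backward contraction on $E^u$ is uniform [23]. The form $Q_V$ is therefore continuous in the point and the map. It is positive definite everywhere for $f_0$. Thus $a_{j|V}$ converges uniformly along $f_k$, and $K(j_0\mid V_-)\to h_j$.

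By (10), along $f_k$ we have $\Lambda_1\to h_1$ and $\Lambda_2\to h_1+h_2$. Subtracting gives the two limits. ∎

## 6 Discussion and future work

We have determined the limit of transfer entropy for deterministic systems observed with vanishing error. It is finite, and it is positive whenever two sensors see a common unstable direction. A long history does locate the observable part of the state to within the order of the measurement error. A second sensor still reduces the remaining uncertainty by a constant factor, and transfer entropy records the logarithm of that factor.

The result bears on inference. The log-likelihood ratio in [6] is proportional to a sum of transfer entropies of discretised delay vectors. Consider a reconstructible, non-resonant pair with a chaotic driver, long histories and fine grids. By Theorems 2 and 3, the population value of this ratio, averaged over grid offsets, favours whichever edge leaves a sufficiently finer sensor. Proposition 2 describes a regime in which the correct direction is found: weak coupling, with measurement error smaller still.

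Several cases remain open. We have not treated dynamical noise or non-invertible maps, and we give no rate of convergence in $\sigma$. For fixed grids, we average over the offset and assume (1). Theorem 2 and Proposition 1 assume reconstructibility, which the cited embedding theorems supply generically for drive–response pairs. It would be useful to determine how much dynamical noise, relative to the measurement error, is needed to remove the reverse transfer.
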